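\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Estimating heterogeneous survival effects under copula-dependent censoring via temporal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners that estimate treatment effect trajectories jointly over time assume that survival is smooth in time and that censoring is noninformative. We show that the first assumption can replace the second, provided that dropout is less smooth than survival and the dependence has a regular form. Suppose that treatment is unconfounded, the event density is $s$-smooth for some $s>1$, and the censoring distribution is continuous but $s$-smooth on no interval. The conditional average treatment effect (CATE) is then identified under an unknown analytic copula, under an unknown smooth Archimedean copula, or under a Cox censoring model with omitted covariates. No instrument, covariate variation or parametric margin is needed. For Archimedean copulas with positive density, the roughness condition is necessary and sufficient for identifying the survival curve. We also determine minimax rates in bounded Archimedean classes. Let $\eps_n=n^{-\beta/(2\beta+d)}$ be the regression rate when the observed-data law is $\beta$-smooth in $d$ covariates. The pointwise minimax rate for the CATE is $\eps_n^{1-\rho/s}$ for a nonparametric generator and an at-risk curve that is uniformly rough of noninteger order $\rho\in(1,s)$. It is $\eps_n^{(2s-2)/(2s+1)}$ for a Clayton copula and one jump in the censoring hazard. A pseudo-outcome estimator attains these rates without knowing $\rho$ or the jump location. Given bounds on smoothness, its confidence intervals remain valid when roughness is absent. With general omitted covariates, no polynomial rate is possible.
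\end{abstract}

\section{Introduction}

In survival studies, the effect of a treatment varies both across patients and over follow-up. \citet{sun} estimate the resulting trajectory of conditional average treatment effects (CATEs) with a deep survival learner, which regresses censoring-weighted pseudo-outcomes on covariates jointly over a time grid. \citet{ghosal} develop inference for a related learner. Both use smoothness in time to stabilize estimation, and both require censoring to be independent of the event time given the recorded covariates. That requirement fails when unrecorded health status affects both death and dropout. \citet{sun} list its removal as an open problem.

The obstacle is classical. Censored data can always be explained by a model with independent censoring \citep{tsiatis}, so without restrictions the survival curve can only be bounded \citep{peterson}. Bounds for CATEs are developed by \citet{wang}. Point identification has been obtained in three main ways. The first takes the copula of the event and censoring times as known \citep{zheng,rivest}. The second uses covariates that move the two margins while leaving the dependence unchanged \citep{heckman,abbring,hiabu,akhmedov}. The third combines a parametric copula with known margins \citep{schwarz} or with parametric or semiparametric marginal models \citep{czado,lo,deresa}. These restrictions are hard to reconcile with flexible CATE estimation, where the survival curve and the dependence may both change with the covariates.

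We obtain identification from smoothness in time. Dropout can respond abruptly to visit schedules, payments or protocol changes that have no abrupt effect on mortality. If censoring is informative, each such irregularity alters the composition of the risk set and reappears in the observed event rate. If the underlying event process is smooth, the size of this echo measures the dependence.

Our contributions are threefold. First, for any regular dependence structure, we identify the local association between event and censoring at every time at which censoring is less smooth than the event density. If this occurs throughout follow-up, and the dependence is analytic or Archimedean, the whole survival curve is identified. In the Archimedean case we also prove a converse. To our knowledge, earlier results do not identify a survival curve from a single censored sample with the copula and both margins nonparametric. Second, in bounded Archimedean classes we derive matching upper and lower rates for the CATE, under uniform roughness or, for the Clayton family, a single jump in the censoring hazard. Third, we give confidence intervals that are valid over these classes with or without roughness, and that shrink at the minimax rate when either roughness condition holds.

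Several ingredients come from other problems. Learning from a kink is the principle of regression kink designs \citep{card}, and separating a rough exposure from a smooth confounder is familiar in spatial statistics \citep{paciorek}. Our estimator applies the affine minimax construction of \citet{donoho} and \citet{armstrong} to a first-stage confidence set. Our uniform roughness condition is a form of self-similarity \citep{gine}.

Section~\ref{methods} introduces the models and the estimator. Section~\ref{theory} states the results, and Section~\ref{discussion} discusses their limits. All proofs are in the Supplementary Materials.

\section{Methods}\label{methods}

\subsection{Data Structure, Estimand and Dependence Models}

Let $T>0$ and $\cC>0$ be the event and censoring times, $U=\min(T,\cC)$ and $\Delta=\I(T\le\cC)$. We observe $n$ independent copies of $(U,\Delta,X,W)$, with covariates $X\in[0,1]^d$ and treatment $W\in\{0,1\}$. The case $d=0$ means that there are no covariates. Follow-up ends at time $1$, so $(U,\Delta)$ is recorded only if $U\le1$. With potential event times $T^0,T^1$, the target is
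\[
\tau_0(x;t)=P(T^1>t\mid X=x)-P(T^0>t\mid X=x),\qquad 0<t<1.
\]
Under unconfoundedness it suffices to recover the survival curve in each stratum $(X,W)=(x,w)$. We fix a stratum, suppress it in the notation, and write
\[
S(t)=P(T>t),\quad G(t)=P(\cC>t),\quad H(t)=P(U>t),\quad Q(t)=P(U\le t,\Delta=1).
\]
Knowing the observed-data law is equivalent to knowing $H$ and $h=Q'$.

A function is $C^s$ if its derivatives of order $\lceil s\rceil-1$ are locally H\"older with exponent $s+1-\lceil s\rceil$. On a compact domain, $\|\cdot\|_{C^s}$ is the corresponding H\"older norm, including the sup norms of the lower derivatives. Throughout, $s>1$ and $q=\lceil s\rceil-1$.

\begin{definition}[Regular model]\label{def:reg}
The law of $(T,\cC)$ is \emph{regular} if
\[
P(T>t,\ \cC>c)=L\{t,B(c)\},\qquad t,c\in(0,1),
\]
where $B$ is a continuous, strictly increasing map into an open interval $\mathcal V$, and $L$ is $C^{s+1}$ on $(0,1)\times\mathcal V$ with $\partial_tL<0$ and $\partial_vL<0$. It has \emph{analytic dependence} if, in addition, every $\partial_v^jL$ is $C^{s+1}$, and $L(t,\cdot)$ and $\partial_tL(t,\cdot)$ are real analytic for each $t$. Its \emph{singular set} $\Sigma$ consists of the times in $(0,1)$ that have no neighborhood on which $B$ is $C^s$.
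\end{definition}

Both $L$ and $B$ are unknown. The definition places all irregularity in the censoring clock $B$. It covers three standard settings.

\emph{Copula models.} Let $P(T>t,\cC>c)=K\{S(t),G(c)\}$, where $S$ is $C^{s+1}$ with $S'<0$, and $G$ is continuous and strictly decreasing. Take $B=1-G$. The dependence is analytic whenever the copula $K$ is analytic with positive density on the open unit square. This includes the Gaussian, Student, Frank and Gumbel copulas.

\emph{Cox censoring with omitted covariates.} Let $T\indep\cC\mid\xi$ for an unobserved $\xi$, and let
\begin{equation}\label{eq:cox}
P(\cC>c\mid\xi)=e^{-b(\xi)B(c)},\qquad b(\xi)>0.
\end{equation}
Suppose that the curves $S(t\mid\xi)=P(T>t\mid\xi)$ have negative derivatives and uniformly bounded $C^{s+1}$ norms. They are otherwise arbitrary. Then $L(t,v)=\E\{S(t\mid\xi)e^{-b(\xi)v}\}$ gives analytic dependence on $\mathcal V=(0,\infty)$.

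\emph{Archimedean models.} With $S$ and $G$ as in the copula setting, let
\[
P(T>t,\ \cC>c)=\phi^{-1}\big[\phi\{S(t)\}+\phi\{G(c)\}\big].
\]
The generator $\phi$ is convex, strictly decreasing and $C^{s+1}$ on $(0,1)$, with $\phi(1-)=\phi(1)=0$ and $\phi(0+)=\infty$. This model is regular with $B=\phi\circ G$, so $\Sigma$ is the set where $G$ is not locally $C^s$. A shared multiplicative frailty with any distribution gives such a copula \citep{oakes}, and a gamma frailty gives the Clayton copula.

\subsection{A Differential Equation for the Survival Curve}

For a regular model, let $\Omega=\{(t,L(t,v)):0<t<1,\ v\in\mathcal V\}$, and define $F$ on $\Omega$ by
\[
F\{t,L(t,v)\}=-\partial_tL(t,v).
\]
Each curve $t\mapsto P(T>t,\cC>c)$ solves $y'=-F(t,y)$, and these curves increase to $S$ as $c\downarrow0$. Lemma~\ref{lem:basic} in the Supplementary Materials shows that
\begin{equation}\label{eq:graph}
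h(t)=F\{t,H(t)\}.
\end{equation}
The data therefore reveal $F$ along the graph of $H$. A smooth graph carries no information on the derivatives of $F$ in the $y$ direction. A rough graph does, because a smooth function with nonzero $y$-derivative cannot vanish along it. The first such derivative determines the cross-ratio \citep{oakes},
\begin{equation}\label{eq:cross}
\theta(t)=\frac{L\,\partial_t\partial_vL}{\partial_tL\,\partial_vL}\{t,B(t)\}=H(t)\,\partial_y\log F\{t,H(t)\}.
\end{equation}
This is the event hazard of patients who drop out at $t$, relative to that of patients who stay. It equals one under independent censoring.

In an Archimedean model, put $\omega=-\phi'$, $\psi=-\log\omega$ and $\alpha=\log(\phi\circ S)'$. Then $F(t,y)=e^{\alpha(t)+\psi(y)}$, so
\begin{equation}\label{eq:add}
\log h(t)=\alpha(t)+\psi\{H(t)\},\qquad
\int_{S(t)}^1e^{-\psi(y)}dy=\int_0^te^{\alpha(z)}dz .
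\end{equation}
The first relation is an additive model in $t$ and $H(t)$ with two $C^s$ components. The second is the copula-graphic formula of \citet{rivest}. The Clayton copula has $\psi(y)=\theta\log y$ for a constant $\theta$.

\subsection{Estimation and Implementation}

For estimation we work in the Archimedean model. Fix $M>2$. Let $\cM$ be the set of triples $m=(\alpha,\psi,H)$ such that:
\begin{itemize}
\item $\alpha$ on $[0,1]$ and $\psi$ on $[1/M,1]$ have $C^s$ norms at most $M$, $\psi$ is nondecreasing, and $\psi(1)=0$;
\item $H:[0,1]\to[1/M,1]$ is $M$-Lipschitz, $H(0)=1$, and $-H'\ge e^{\alpha+\psi\circ H}$ almost everywhere.
\end{itemize}
The condition $\psi(1)=0$ fixes the arbitrary scale of $\phi$. Each triple defines $h_m$ and $S_m$ through \eqref{eq:add}, and $Q_m(t)=\int_0^th_m$. Note that $e^{-2M}\le h_m\le M$, that $H_m$ is bi-Lipschitz, and that $H_m\le S_m\le1$. Let $\cM_{\rm Cl}\subset\cM$ be the Clayton subclass, in which $\psi$ is a multiple of $\log$. The analyst chooses $\cM_\star\in\{\cM,\cM_{\rm Cl}\}$. Neither class imposes roughness.

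Let $\beta>0$ be the smoothness in the covariates, and set
\[
b_n=n^{-1/(2\beta+d)},\qquad \eps_n=n^{-\beta/(2\beta+d)}.
\]
Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$. Within each half and arm, let $l_i$ be the weights of local polynomial regression at $x$, with degree $\lceil\beta\rceil-1$ and a uniform kernel on $\{\|X_i-x\|_\infty\le b_n\}$. They are zero if the local design is singular, and are equal weights if $d=0$. Below, $\|\cdot\|_2$ is the $L_2[0,1]$ norm.

\begin{algorithm}[ht]
\caption{CATE estimation under informative censoring}\label{alg}
\begin{algorithmic}[1]
\Require Data, profile $x$, times $t_1,\dots,t_J\in(0,1)$, class $\cM_\star$, constant $\lambda\ge1$
\For{$w=0,1$, using only subjects with $W_i=w$}
\State Compute $\hat H(t)=\sum_{i\in\mathcal D_1}l_i\I(U_i>t)$ and $\hat Q(t)=\sum_{i\in\mathcal D_1}l_i\Delta_i\I(U_i\le t)$ on $[0,1]$
\State Retain $\widehat\cM=\{m\in\cM_\star:\|H_m-\hat H\|_\infty+\|Q_m-\hat Q\|_\infty<\lambda\eps_n\}$
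\For{$j=1,\dots,J$}
\State Choose $(\hat c,\hat f)\in\mathbb R\times L_2[0,1]$ to minimize, within $\eps_n$,
\[
\mathcal R(c,f)=\sup_{m\in\widehat\cM}\Big|S_m(t_j)-c-\int_0^1fh_m\Big|+\lambda\eps_n\|f\|_2
\]
\State For $i\in\mathcal D_2$, form the pseudo-outcome $\pi_i=\hat c+\Delta_i\I(U_i\le1)\hat f(U_i)$
\State Set $\hat S^w_j=\sum_{i\in\mathcal D_2}l_i\pi_i$ and $\hat r_j^w=\mathcal R(\hat c,\hat f)$
\EndFor
\EndFor
\State Return $\hat\tau(x;t_j)=\hat S_j^1-\hat S_j^0$ and the half-widths $\hat r_j=\hat r_j^1+\hat r_j^0$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, an empty supremum is zero. To ensure measurability, $(\hat c,\hat f)$ is the first admissible element of a fixed countable dense set. The weight $\hat f$ draws on events from the whole follow-up period, even when only one time is of interest.

\section{Theoretical Properties}\label{theory}

\begin{assumption}[Consistency, unconfoundedness and overlap]\label{a:causal}
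We have $T=T^W$ and $\{T^0,T^1\}\indep W\mid X$. Both treatment probabilities are at least $1/M$ at every $x$. If $d\ge1$, the density of $X$ lies in $[1/M,M]$.
\end{assumption}

This assumption allows hidden variables to affect both survival and dropout, as they may in a randomized trial. Under it, $\tau_0(x;\cdot)$ is identified as soon as $S$ is identified in the strata $(x,0)$ and $(x,1)$. The next two theorems concern one stratum. Two models are \emph{equivalent} if they give the same observed-data law.

\begin{theorem}[Identification]\label{thm:id}
Any two equivalent regular models have the same singular set $\Sigma$, and the following hold.
\begin{itemize}
\item[(a)] Their cross-ratios agree on $\Sigma$.
\item[(b)] If both have analytic dependence and $\Sigma=(0,1)$, then they have the same $S$ on $(0,1)$, and the same $P(T>t,\cC>c)$ for all $0<c\le t<1$.
\end{itemize}
\end{theorem}

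By part (a), independent censoring is refutable within regular models: if $\theta\ne1$ at one singular time, no regular model with independent censoring fits the observed law. Part (b) requires no knowledge of the copula family or of the omitted covariates. For $s>3/2$, its roughness condition holds almost surely in the copula setting if the censoring hazard is the exponential of a Brownian path, because such a path is H\"older of order above $1/2$ on no interval.

\begin{theorem}[Exact condition under Archimedean dependence]\label{thm:arch}
Consider an Archimedean model.
\begin{itemize}
\item[(a)] If $G$ is $C^s$ on no interval in $(0,1)$, then every equivalent Archimedean model has the same $S$ on $(0,1)$.
\item[(b)] If $G$ is $C^s$ on some interval in $(0,1)$ and $\phi''>0$, then some equivalent Archimedean model has a different $S$ on $(0,1)$.
\item[(c)] Suppose that $S$ and $\phi$ are analytic on $(0,1)$, and that $G$ is Lipschitz near one point $t_0\in(0,1)$ but not analytic there. Then every equivalent Archimedean model with analytic survival curve and generator has the same $S$ on $(0,1)$.
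\end{itemize}
\end{theorem}

Shared frailty generators are inverses of Laplace transforms and hence analytic. By part (c), one jump in a bounded censoring hazard identifies an analytic survival curve under an arbitrary frailty distribution.

We next turn to estimation.

\begin{assumption}[Smoothness in time]\label{a:time}
In every stratum, the law of $(T,\cC)$ is Archimedean and its triple $(\alpha,\psi,H)$ belongs to $\cM_\star$. The triple may depend on $(x,w)$.
\end{assumption}

\begin{assumption}[Smoothness in the covariates]\label{a:x}
For all $w,\delta\in\{0,1\}$ and all $f$ with $\|f\|_2\le1$, the function
$x\mapsto\E\{f(U)\I(U\le1,\Delta=\delta)\mid X=x,W=w\}$
has $C^\beta$ norm at most $M$.
\end{assumption}

Assumption~\ref{a:x} holds if the two observed subdensities have $C^\beta$ norm at most $M$ in $x$ at every time. We measure roughness on the observable curve $H$.

\begin{definition}[Roughness conditions]\label{def:rough}
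We consider two cases, each with an exponent $\kappa\in(0,1)$.
\begin{itemize}
\item[(R)] \emph{Uniform roughness.} Here $\cM_\star=\cM$. For a noninteger $\rho\in(1,s)$, we have $\|H\|_{C^\rho}\le M$ and
\[
\Big\{\frac1{|I|}\int_I(H-p)^2\Big\}^{1/2}\ge\frac{|I|^\rho}{M}
\]
for every interval $I\subset[0,1]$ and polynomial $p$ of degree at most $q^2$. Set $\kappa=1-\rho/s$.
\item[(K)] \emph{One kink.} Here $\cM_\star=\cM_{\rm Cl}$. At some $t_0\in[1/M,1-1/M]$, $H'$ has a jump of size at least $1/M$, and $H'$ is $M$-Lipschitz on each of $(t_0-1/M,t_0)$ and $(t_0,t_0+1/M)$. Set $\kappa=(2s-2)/(2s+1)$.
\end{itemize}
\end{definition}

The following inequality quantifies how well the two components in \eqref{eq:add} can be separated.

\begin{lemma}[Separation along a rough curve]\label{lem:stab}
Let $H$ come from a triple in $\cM$ and satisfy (R) or (K). Let $u$ on $[0,1]$ and $v$ on $[1/M,1]$ be $C^s$, with $v(1)=0$. In case (K), let $v$ be a multiple of $\log$. Put $N=\|u\|_{C^s}+\|v\|_{C^s}$. Then, for all $0<\eps\le1$,
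\[
\sup_{H(1)\le y\le1}|v(y)|\le C\big\{\eps^{\kappa-1}\|u+v\circ H\|_2+\eps^\kappa N\big\},
\]
where $C$ depends only on $s$, $M$ and, in case (R), $\rho$.
\end{lemma}

\begin{theorem}[Valid intervals and error rate]\label{thm:upper}
Suppose that Assumptions~\ref{a:causal}--\ref{a:x} hold. There is an event of probability at least $1-C_0(J/\lambda^2+\eps_n^2)$, with $C_0$ depending only on $(M,\beta,d)$, on which the following hold.
\begin{itemize}
\item[(a)] $|\hat\tau(x;t_j)-\tau_0(x;t_j)|\le\hat r_j$ for all $j$.
\item[(b)] If both arms satisfy (R) at $x$ with the same $\rho$, or both satisfy (K) at $x$, then $\max_j\hat r_j\le C\eps_n^\kappa$. Here $C$ depends only on $(s,M,\lambda)$ and, in case (R), $\rho$.
\end{itemize}
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix case (R) or (K), a profile $x$ and a time $t\in(0,1)$. Let $M$ be sufficiently large. Let $\mathcal P$ be the set of laws that satisfy Assumptions~\ref{a:causal}--\ref{a:x} and the chosen condition in every stratum. For every $\gamma<1/2$ there is $c>0$ such that, for all large $n$,
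\[
\inf_{\tilde\tau}\ \sup_{P\in\mathcal P}P\big\{|\tilde\tau-\tau_0(x;t)|\ge c\,\eps_n^\kappa\big\}\ge\gamma ,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax rate is $\eps_n^\kappa$. Without covariates it equals
\[
n^{-(s-\rho)/(2s)}\ \text{ under (R)},\qquad n^{-(s-1)/(2s+1)}\ \text{ under (K)}.
\]
Both exponents increase with temporal smoothness and approach $1/2$. Algorithm~\ref{alg} uses neither $\rho$ nor $t_0$, and its coverage does not require point identification.
\end{remark}

\begin{remark}
Assumption~\ref{a:x} restricts observable regressions. If $d\ge1$ and the generator and survival curve are also assumed $\beta$-smooth in $x$, the upper bound still applies. We do not claim that it is sharp in that smaller class.
\end{remark}

Our last result explains why the rate theory assumes more structure than Theorem~\ref{thm:id}.

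\begin{theorem}[No polynomial rate with general omitted covariates]\label{thm:slow}
Let $d=0$ and $P(W=1)=1/2$. Fix a known, increasing, bi-Lipschitz $B$ with $B(0)=0$. Let $\mathcal P_B$ consist of the randomized trials in which each arm follows \eqref{eq:cox}, with $b(\xi)=\xi$ uniform on $[1,2]$ and with every $S(\cdot\mid\xi)$ within $1/4$ of $t\mapsto e^{-t}$ in $C^{s+1}[0,1]$. For all $t\in(0,1)$ and $a>0$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P_B}P\big\{|\tilde\tau-\tau_0(t)|\ge n^{-a}\big\}\ge\tfrac12 .
\]
\end{theorem}

\section{Discussion}\label{discussion}

Smoothness over time can do more than stabilize an estimated trajectory. When dropout is rougher than survival, it identifies the local dependence between them. Under analytic or Archimedean dependence and roughness throughout follow-up, it identifies the CATE. In the two Archimedean settings studied here, the gap in smoothness also sets the minimax rate.

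The smoothness assumption acts as an exclusion restriction. Whatever makes dropout irregular must not make the event process irregular. This may be reasonable for registry-recorded death and an administrative change in follow-up. It is doubtful when the change also alters treatment, or when events are detected only at visits. It cannot be verified from the data alone, since the independent model of \citet{tsiatis}, with a rough event hazard, always fits.

Several limitations remain. Our rates are pointwise in the covariates, the censoring distribution is continuous, and the intervals require the smoothness levels and the bound $M$. The criterion in Algorithm~\ref{alg} is convex in $(c,f)$, but evaluating it requires a supremum over a nonconvex set. We have not studied its computation or its numerical performance. Replacing the local polynomial step by a neural network is a further open problem.

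\clearpage
\section*{Supplementary Materials}
\noindent{\bf Proofs of Theorems}

\medskip
We use the standard facts that, for $s>1$, the class $C^s$ is closed under composition, and that the inverse and implicit function theorems hold in it.

\begin{lemma}\label{lem:basic}
(i) In a regular model, $\Omega$ is open, its sections at fixed $t$ are intervals, and $F$ is positive and $C^s$. Relations \eqref{eq:graph} and \eqref{eq:cross} hold, and $\Sigma$ is the set of times near which $H$ is not $C^s$. Under analytic dependence, $F(t,\cdot)$ is analytic and every $\partial_y^jF$ is $C^s$.

(ii) In an Archimedean model, with $Q^c=1-H-Q$,
\begin{equation}\label{eq:cg}
\phi\{S(t)\}=\int_0^t\omega(H)\,dQ,\qquad \phi\{G(t)\}=\int_0^t\omega(H)\,dQ^c .
\end{equation}
Conversely, take an observed-data law with $H$ continuous and positive, $h>0$, and $Q^c$ strictly increasing. Take any generator for which $\omega(H)h$ is $C^s$. Then \eqref{eq:cg} defines an Archimedean model with this observed-data law.
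\end{lemma}

\begin{proof}
(i) Since $\partial_vL<0$, the map $(t,v)\mapsto(t,L(t,v))$ is a $C^{s+1}$ diffeomorphism onto $\Omega$. Write its inverse as $(t,\nu(t,y))$. This gives the claims on $\Omega$ and $F$. The identities $H(t)=L\{t,B(t)\}$ and $B(t)=\nu\{t,H(t)\}$ give the claim on $\Sigma$. In these coordinates $\partial_y=(\partial_vL)^{-1}\partial_v$, which yields \eqref{eq:cross} and the regularity of $\partial_y^jF$. Analyticity follows from the analytic inverse function theorem. Finally, for $t<t'$,
\[
P(t<T\le t',\ \cC>t')\le Q(t')-Q(t)\le P(t<T\le t',\ \cC>t).
\]
By continuity of $\partial_tL$ and $B$, both bounds equal $-\partial_tL\{t,B(t)\}(t'-t)+o(t'-t)$, locally uniformly. This proves \eqref{eq:graph}.

(ii) Here $L(t,v)=\phi^{-1}[\phi\{S(t)\}+v]$, so $F(t,y)=(\phi\circ S)'(t)/\omega(y)$. Thus \eqref{eq:graph} gives the first formula. The second follows by subtraction from $\phi\{H(t)\}=-\int_0^t\omega(H)\,dH$.

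For the converse, \eqref{eq:cg} defines a $C^{s+1}$ curve $S$ with $S'<0$, and a continuous, strictly decreasing $G$. Extend both arbitrarily beyond time $1$. Adding the formulas shows that the resulting model has at-risk curve $H$. By \eqref{eq:graph}, its event subdensity is $(\phi\circ S)'/\omega(H)=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Mark the second model with tildes. The models share $H$ and $h$, so they share $\Sigma$ by Lemma~\ref{lem:basic}. The graph of $H$ lies in the open set $\Omega\cap\tilde\Omega$. We first show the following.

\smallskip
\noindent$(*)$ \emph{If $D$ is $C^s$ on $\Omega\cap\tilde\Omega$ and vanishes on the graph of $H$, then $\partial_yD\{t,H(t)\}=0$ for all $t\in\Sigma$.}
\smallskip

Suppose that this derivative is nonzero at $t$. By the implicit function theorem, the zero set of $D$ near $(t,H(t))$ is the graph of a $C^s$ function. Being continuous, $H$ equals that function near $t$. Hence $t\notin\Sigma$, which proves $(*)$.

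By \eqref{eq:graph}, $(*)$ applies to $D=F-\tilde F$. With \eqref{eq:cross}, this proves (a).

For (b), we have $\Sigma=(0,1)$, so $(*)$ shows that $\partial_yD$ vanishes on the whole graph. Since $\partial_yD$ is again $C^s$, induction shows that every $\partial_y^jD$ vanishes there. For fixed $t$, the section of $\Omega\cap\tilde\Omega$ is an interval containing $H(t)$, on which $D(t,\cdot)$ is analytic. Therefore $F=\tilde F$ on $\Omega\cap\tilde\Omega$.

Fix $c\in(0,1)$, and let $y(t)=L\{t,B(c)\}$ and $\tilde y(t)=\tilde L\{t,\tilde B(c)\}$. These solve $y'=-F(t,y)$ and $\tilde y'=-\tilde F(t,\tilde y)$, and $y(c)=\tilde y(c)=H(c)$. The set of $t\in[c,1)$ at which they agree is closed. At any such $t$, the common point lies in $\Omega\cap\tilde\Omega$, where the two equations coincide and are locally Lipschitz. By local uniqueness, the set is also open. Hence $y=\tilde y$ on $[c,1)$. Letting $c\downarrow0$ gives $S=\tilde S$, because $\cC>0$.
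\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arch}]
(a) Here $\theta=H\psi'(H)$. Theorem~\ref{thm:id}(a) gives $\psi'=\tilde\psi'$ on the range of $H$, an interval with upper endpoint $1$. So $\tilde\phi$ is a positive multiple of $\phi$ on that interval. Both $S(t)$ and $\tilde S(t)$ lie in $[H(t),1]$, and \eqref{eq:cg} gives $S(t)=\tilde S(t)$.

(b) We have $H<S$ on $(0,1)$. Choose $t_1<t_2$ inside an interval on which $G$, and hence $H$, is $C^s$, and so close that $H(t_1)<S(t_2)$. Let $D\ge0$ be a nonzero smooth function with compact support in $(H(t_2),H(t_1))$. Put
\[
\tilde\omega=\omega+\eta D,\qquad \tilde\phi(y)=\int_y^1\tilde\omega .
\]
Since $\phi''>0$, $\tilde\phi$ is a generator for small $\eta>0$. The function
\[
\tilde\omega(H)h=(\phi\circ S)'\,\{1+\eta\,(D/\omega)\circ H\}
\]
is $C^s$, because $(D/\omega)\circ H$ has compact support in $(t_1,t_2)$. Lemma~\ref{lem:basic}(ii) gives an equivalent model with generator $\tilde\phi$. As $D$ vanishes on $[S(t_2),1]$,
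\[
\tilde\phi\{S(t_2)\}=\phi\{S(t_2)\}=\int_0^{t_2}\omega(H)h<\int_0^{t_2}\tilde\omega(H)h=\tilde\phi\{\tilde S(t_2)\}.
\]
Hence $\tilde S(t_2)\ne S(t_2)$.

(c) The functions $v=\psi-\tilde\psi$ and $u=\tilde\alpha-\alpha$ are analytic, and $v\circ H=u$ by \eqref{eq:add}. If $v$ is constant, we conclude as in (a). Otherwise neither function is locally constant. Near $t_0$ and $y_0=H(t_0)$ we can then write
\[
|v(y)-v(y_0)|=|\chi(y)|^k,\qquad |u(t)-u(t_0)|=|\zeta(t)|^{k'},
\]
with integers $k,k'\ge1$ and analytic $\chi,\zeta$ that have simple zeros at $y_0,t_0$. The curve $H$ is bi-Lipschitz near $t_0$, since $G$ is Lipschitz and $h$ is positive and continuous. This forces $k=k'$, so $|\chi\circ H|=|\zeta|$. Both $\chi\circ H$ and $\zeta$ are strictly monotone near $t_0$ and vanish at $t_0$. Hence $\chi\circ H=\pm\zeta$, with the same sign on both sides of $t_0$. It follows that $H$, and therefore $G=\phi^{-1}(\phi\circ H-\phi\circ S)$, is analytic at $t_0$. This is a contradiction.
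\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $g=u+v\circ H$. Since $\sup|v|\le N$, it suffices to treat $\eps$ below a fixed constant.

\emph{Case (R).} Partition $[0,1]$ into intervals of equal length $\ell\asymp\eps^{1/s}$. Fix $t$ in one such interval $I$. Let $y=H(t)$, and let $p$ be the Taylor polynomial of $H$ at $t$ of degree $\lfloor\rho\rfloor\le q$. On $I$ we have $|H-y|+|p-y|\le C\ell$ and $|H-p|\le C\ell^\rho$. Therefore
\[
|(H-y)^j-(p-y)^j|\le C\ell^{\rho+j-1},\qquad 2\le j\le q .
\]
Expand $u$ at $t$ and $v$ at $y$ to order $q$, and make this replacement in the terms with $j\ge2$. We obtain a polynomial $P$ of degree at most $q^2$ such that, on $I$,
\[
|g-v'(y)H-P|\le C\sum_{j=2}^q\ell^{\rho+j-1}|v^{(j)}(y)|+CN\ell^s .
\]
By (R), the root mean square of $v'(y)H+P$ on $I$ is at least $|v'(y)|\ell^\rho/M$. Thus
\[
|v'\{H(t)\}|\le C\ell^{-\rho}\Big(\frac1\ell\int_Ig^2\Big)^{1/2}+C\sum_{j=2}^q\ell^{j-1}|v^{(j)}\{H(t)\}|+CN\ell^{s-\rho}.
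\]
Take $L_2$ norms in $t$, and write $\|\cdot\|_*$ for the $L_2$ norm on $[H(1),1]$. Since $H$ is bi-Lipschitz,
\begin{equation}\label{eq:absorb}
\|v'\|_*\le C\ell^{-\rho}\|g\|_2+C\sum_{j=2}^q\ell^{j-1}\|v^{(j)}\|_*+CN\ell^{s-\rho}.
\end{equation}

It remains to absorb the sum. For $0<\mu\le1-H(1)$, divide $[H(1),1]$ into pieces with lengths in $[\mu,2\mu]$. On each piece, $v^{(j)}$ differs from the $j$th derivative of a degree-$q$ Taylor polynomial of $v$ by at most $CN\mu^{s-j}$. Scaling and the equivalence of norms on polynomials give
\[
\mu^{j-1}\|v^{(j)}\|_*\le C\big(\|v'\|_*+N\mu^{s-1}\big),\qquad 2\le j\le q .
\]
Take $\mu=A\ell$ for a constant $A\ge1$. This is allowed for small $\eps$, as $1-H(1)\ge e^{-2M}$. The middle term of \eqref{eq:absorb} is then at most $CA^{-1}\{\|v'\|_*+N(A\ell)^{s-1}\}$. Choose $A$ with $CA^{-1}\le1/2$, and use $\ell^{s-1}\le\ell^{s-\rho}$ to get
\[
\|v'\|_*\le C\big(\ell^{-\rho}\|g\|_2+N\ell^{s-\rho}\big).
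\]
Since $v(1)=0$, we have $\sup_{[H(1),1]}|v|\le\|v'\|_*$. Finally, $\ell^{-\rho}\asymp\eps^{\kappa-1}$ and $\ell^{s-\rho}\asymp\eps^\kappa$.

\emph{Case (K).} Write $v=\vartheta\log$. Let $\ell=\eps^{1/(s+1/2)}$ and $I=[t_0-\ell,t_0+\ell]$. On $I$, $\log H$ equals an affine function plus $a|t-t_0|+O(\ell^2)$, where $|a|\ge1/(2M)$. By scaling, its $L_2(I)$ distance from the polynomials of degree at most $q$ is at least $c\ell^{3/2}$ for small $\ell$. The corresponding distance for $u$ is at most $CN\ell^{s+1/2}$. Hence
\[
|\vartheta|\le C\big(\ell^{-3/2}\|g\|_2+N\ell^{s-1}\big).
\]
This is the claim, because $\ell^{-3/2}=\eps^{\kappa-1}$ and $\ell^{s-1}=\eps^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eps=\eps_n$, so that $b_n^\beta=\eps$ and $(nb_n^d)^{-1}=\eps^2$. We may assume that $n$ is large, since otherwise the probability bound is trivial for large $C_0$. Fix an arm, and let $m_0=(\alpha,\psi,H)$ be its true triple at $x$.

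\emph{Step 1: sampling error.} In either half, consider the local Gram matrix of the monomials in $(X_i-x)/b_n$, divided by $nb_n^d$. By Assumption~\ref{a:causal}, the eigenvalues of its mean are bounded away from zero and infinity. Its entries have variances $O(\eps^2)$. By Chebyshev's inequality, outside an event of probability $C\eps^2$ the weights reproduce polynomials of degree $\lceil\beta\rceil-1$ and satisfy
\[
\sum_i|l_i|\le C,\qquad \sum_il_i^2\le C\eps^2 .
\]
Condition on covariates and treatments for which this holds.

For fixed $f$, the statistic $\sum_il_i\Delta_i\I(U_i\le1)f(U_i)$ estimates $\int fh$. Its bias is at most $C\eps\|f\|_2$, by Assumption~\ref{a:x} and Taylor's theorem. Its variance is at most $M\|f\|_2^2\sum_il_i^2$. Hence
\begin{equation}\label{eq:lin}
\Big|\sum_{i\in\mathcal D_2}l_i\Delta_i\I(U_i\le1)f(U_i)-\int fh\Big|\le\lambda\eps\|f\|_2
\end{equation}
fails with probability at most $C/\lambda^2$. Conditionally on $\mathcal D_1$, this applies to each of the $J$ functions $\hat f$.

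The same argument bounds the biases of $\hat H$ and $\hat Q$ by $C\eps$, uniformly in time. For their centered parts, symmetrize with random signs and order the subjects by $U_i$. Doob's inequality then bounds the expected squared supremum by $16\sum_il_i^2$. Thus $m_0\in\widehat\cM$ except with probability $C/\lambda^2$. A union bound over arms and times gives the event in the theorem.

On this event, $m_0\in\widehat\cM$ and \eqref{eq:lin} imply $|\hat S_j^w-S(t_j)|\le\mathcal R(\hat c,\hat f)$. This proves (a). For (b), fix $t=t_j$ and abbreviate $S=S(t)$ and $S_m=S_m(t)$. It suffices to exhibit one pair $(c,f)$ with $\mathcal R(c,f)\le C\eps^\kappa$. The pair may depend on $m_0$.

\emph{Step 2: localization.} Let $m\in\widehat\cM$, and put $u=\alpha_m-\alpha$, $v=\psi_m-\psi$ and $g=u+v\circ H$. Then $N\le4M$ and
\[
\|H_m-H\|_\infty+\|Q_m-Q\|_\infty\le2\lambda\eps .
\]
All bounds below are uniform in $m$. The function $h_m-h$ is Lipschitz, and its primitive is $O(\eps)$. Averaging over intervals of length $\eps^{1/2}$ gives $\|h_m-h\|_\infty\le C\eps^{1/2}$. Also,
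\[
\log(h_m/h)=g+\psi_m\circ H_m-\psi_m\circ H=g+O(\eps).
\]
Consequently, in sup norm,
\begin{equation}\label{eq:g}
g=h_m/h-1+O(\eps),\qquad \|g\|_\infty\le C\eps^{1/2}.
\end{equation}
Lemma~\ref{lem:stab}, with $\eps^{1/2}$ in place of $\eps$, gives $|v|\le C\eps^{\kappa/2}$ on $[H(1),1]$. Hence $\|u\|_\infty\le C\eps^{\kappa/2}$. Since $S_m\ge H_m(1)\ge H(1)-2\lambda\eps$ and $v$ is Lipschitz, the bound on $v$ extends to $[\min(S,S_m),1]$.

\emph{Step 3: linearization.} Subtracting the second relations in \eqref{eq:add} for $m$ and $m_0$ gives
\[
\int_{S_m}^Se^{-\psi-v}=\int_0^te^\alpha(e^u-1)-\int_S^1e^{-\psi}(e^{-v}-1).
\]
The right side is $O(\eps^{\kappa/2})$, and therefore so is $S_m-S$. Expanding both sides yields
\begin{equation}\label{eq:linear}
S_m-S=\mathcal L(u,v)+O(\eps^\kappa),\qquad
\mathcal L(u,v)=-e^{\psi(S)}\Big\{\int_0^te^\alpha u+\int_S^1e^{-\psi}v\Big\}.
\end{equation}

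\emph{Step 4: duality.} Let $\mathcal E$ be the linear space of all pairs $(u,v)$ allowed in Lemma~\ref{lem:stab}, with norm $N$. Since $S\ge H(1)$ and $\|u\|_2\le\|u+v\circ H\|_2+\sup_{[H(1),1]}|v|$, that lemma gives
\[
|\mathcal L(u,v)|\le C\eps^{\kappa-1}\|u+v\circ H\|_2+C\eps^\kappa N\qquad\text{on }\mathcal E .
\]
Embed $\mathcal E$ in $L_2[0,1]\times\mathcal E$ by $(u,v)\mapsto(u+v\circ H,(u,v))$. By the Hahn--Banach theorem, $\mathcal L$ extends to the product space with the same bound. The restriction of this extension to the first factor is represented by some $f_0\in L_2[0,1]$, and
\[
\|f_0\|_2\le C\eps^{\kappa-1},\qquad
\Big|\mathcal L(u,v)-\int f_0\,(u+v\circ H)\Big|\le C\eps^\kappa N .
\]
Combining this with \eqref{eq:g} and \eqref{eq:linear}, we obtain
\[
S_m=S+\int f_0\,(h_m/h-1)+O(\eps^\kappa)\qquad\text{for all }m\in\widehat\cM .
\]
Take $f=f_0/h$ and $c=S-\int f_0$. Since $h\ge e^{-2M}$, we have $\mathcal R(c,f)\le C\eps^\kappa$.
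\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We compare independent censoring with a weak gamma frailty, keeping the at-risk curve fixed. Write $\eps=\eps_n$.

\emph{Step 1: the at-risk curve.} In case (K), take $H_0(z)=1-z/4-(z-1/2)_+/2$. In case (R), take
\[
H_0(z)=1-z/2+c_0\Psi(z),\qquad \Psi(z)=\sum_{k\ge0}A^{-k\rho}\sin(A^kz),
\]
with $A$ large and $c_0>0$ so small that $1/4\le-H_0'\le3/4$. The Weierstrass function $\Psi$ is $C^\rho$, because $\rho$ is not an integer.

To check the lower bound in (R), choose a bounded complex function $\chi$ on $[0,1]$ that is orthogonal to the polynomials of degree at most $q^2$. By linear independence, we may also require $\hat\chi(a)=\int_0^1e^{\mathrm{i}az}\chi(z)\,dz$ to satisfy $\hat\chi(1)=1$ and $\hat\chi(-1)=0$. Then $|\hat\chi(a)|\le C\min(1,|a|^{q^2+1})$.

Given an interval $I$ with left endpoint $z_0$, choose $k\ge0$ with $A^{-k}\le|I|<A^{1-k}$. In the integral $\int_0^1\Psi(z_0+A^{-k}z)\chi(z)\,dz$, the $k$th term of the series has modulus $A^{-k\rho}/2$. The other terms contribute at most
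\[
CA^{-k\rho}\big(A^{-\rho}+A^{\rho-q^2-1}\big)\le A^{-k\rho}/4
\]
for large $A$, since $q^2+1\ge s>\rho$. Subtracting a polynomial of degree at most $q^2$ from $\Psi$ leaves the integral unchanged. The Cauchy--Schwarz inequality now gives (R) for large $M$.

\emph{Step 2: a smooth approximation.} In both cases there is a function $\Gamma$ such that $r=\log H_0-\Gamma$ satisfies
\begin{equation}\label{eq:approx}
\|r\|_2\le C\eps^{1-\kappa},\qquad \|r\|_\infty\le C,\qquad \|\Gamma\|_{C^s}\le C\eps^{-\kappa}.
\end{equation}
In case (R), extend $\log H_0$ to the line as a $C^\rho$ function. Convolve it at bandwidth $\ell=\eps^{1/s}$ with a smooth, compactly supported kernel whose moments of orders $1,\dots,q$ vanish. Then $\|r\|_\infty\le C\ell^\rho$ and $\|\Gamma\|_{C^s}\le C\ell^{\rho-s}$.

In case (K), join the two smooth branches of $\log H_0$ by a smooth cutoff on $[1/2-\ell,1/2+\ell]$, with $\ell=\eps^{1/(s+1/2)}$. The branches differ by $O(\ell)$ there. Hence $\|r\|_2\le C\ell^{3/2}$ and $\|\Gamma\|_{C^s}\le C\ell^{1-s}$.

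\emph{Step 3: the two laws.} For $0\le\vartheta\le c_1\eps^\kappa$, define
\[
\alpha_\vartheta=-\log8-\vartheta\Gamma,\qquad \psi_\vartheta=(1+\vartheta)\log,\qquad h_\vartheta=\tfrac18H_0\,e^{\vartheta r}.
\]
For small $c_1$, the subdensities $h_\vartheta$ and $-H_0'-h_\vartheta$ are bounded away from zero. By \eqref{eq:approx}, $(\alpha_\vartheta,\psi_\vartheta,H_0)\in\cM_{\rm Cl}$. By Lemma~\ref{lem:basic}(ii), this triple comes from a Clayton model, whose survival curve we denote by $S_\vartheta$.

Let $X$ be uniform, and let $W$ be a fair coin independent of $(X,T^0,T^1)$. Under $P_0$, use $\vartheta=0$ in all strata. Under $P_1$, use $\vartheta=0$ in the control arm and
\[
\vartheta(x')=c_1\eps^\kappa K_0\{(x'-x)/b_n\}
\]
in the treated arm. Here $K_0$ is smooth, takes values in $[0,1]$, is supported in $[-1,1]^d$, and has $K_0(0)=1$. If $d=0$, take $K_0=1$.

For $\|f\|_2\le1$, consider the map $z\mapsto\int f\,(h_{c_1\eps^\kappa z}-h_0)$ on $[0,1]$. By \eqref{eq:approx}, it is $O(c_1\eps)$, and so is each of its derivatives of fixed order. Its composition with the rescaled bump thus has $C^\beta$ norm $O(c_1\eps b_n^{-\beta})=O(c_1)$. The censoring subdensity changes by the opposite amount. Hence Assumption~\ref{a:x} holds, and $P_0,P_1\in\mathcal P$.

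The chi-squared divergence for one observation is at most $Cc_1^2\eps^2b_n^d=Cc_1^2/n$. For small $c_1$, the total variation distance between the laws of the two samples is therefore at most $1-2\gamma$.

\emph{Step 4: separation.} By \eqref{eq:cg} and $\|h_\vartheta-h_0\|_2\le C\eps$,
\[
\int_{S_\vartheta(t)}^1y^{-1-\vartheta}dy=\frac18\int_0^tH_0(z)^{-\vartheta}dz+O(\eps).
\]
We have $S_0(z)=e^{-z/8}$. Expanding in $\vartheta$ gives
\[
\log\frac{S_\vartheta(t)}{S_0(t)}=\frac\vartheta8\int_0^t\log\frac{H_0(z)}{S_0(z)}\,dz+O(\vartheta^2+\eps).
\]
The integral is negative, because $H_0(z)\le1-z/4<S_0(z)$ for $z>0$. Since $0<\kappa<1$, the values of $\tau_0(x;t)$ under $P_0$ and $P_1$ differ by at least $2c\eps^\kappa$ for some $c>0$ and all large $n$. Le Cam's two-point inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $k=\lceil s\rceil+1$. Choose an integer $j\ge2$ with $2k/(j-1)<a$, and put $\ell=n^{-2/(j-1)}$. Mollifying a Lipschitz extension of $B$ at bandwidth $\ell$ gives a smooth $B_\ell$ with $\|B-B_\ell\|_\infty\le C\ell$ and $\|B_\ell'\|_\infty\le C$. Its $i$th derivative is $O(\ell^{-i})$ for each $i\le k$.

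Let $\chi\ge0$ be a nonzero smooth function with compact support in $(1,2)$. The first law has $S(z\mid\xi)=e^{-z}$ in both arms. In the second, change the treated arm to
\[
S(z\mid\xi)=e^{-z}+c\,\ell^k z\,\{\partial_\xi-B_\ell(z)\}^j\chi(\xi),\qquad 0\le z\le1 .
\]
The perturbation and its first $k$ derivatives in $z$ are $O(c)$, uniformly in $\xi$ and $n$. For small $c>0$ these are therefore valid survival curves, and the second law belongs to $\mathcal P_B$. Integration by parts in $\xi$ shows that $L(z,v)$ changes by
\[
c\,\ell^kz\,\{v-B_\ell(z)\}^j\int_1^2e^{-\xi v}\chi(\xi)\,d\xi .
\]
On the curve $v=B(z)$, this function and its first partial derivatives are $O(\ell^{j-1})=O(n^{-2})$. The observed subdensities are $-\partial_tL$ and $-B'\partial_vL$ on that curve, and the mass beyond time $1$ is $L\{1,B(1)\}$. The total variation distance between the laws of the two samples is thus $O(1/n)$.

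On the other hand, $S(t)=L(t,0)$ changes by at least $c'\ell^k$ for large $n$, because $B(t)>0$. This exceeds $2n^{-a}$ eventually, and Le Cam's two-point inequality gives the result.
\end{proof}

\end{document}
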